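# Almost Optimal Virtual Sampling for Sequential Channel Sensing and Accessing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cognitive user that senses channels in one order also learns something about the orders it does not play. We ask how much this information is worth: how close to the best order can one get from a given sensing log, with nothing assumed about the idle probabilities? For every schedule of logged orders that lists each channel, we give a formula for the minimax loss and a randomized rule that attains it. The upper and lower bounds agree, including the leading constant, up to repeating the schedule a number of times polynomial in the number of channels and logarithmic in the log length. When all $N$ channels fit in a slot, no coverage condition is needed. Any sufficiently long log of $L$ slots yields an order within $(1+o(1))/(L^{1/N}-1)$ sensing steps of the optimum, and a log that repeats one order shows that this is sharp. Yet that log cannot consistently evaluate any other order.

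**Index Terms**—cognitive radio networks, sequential sensing and accessing, virtual sampling, offline learning, minimax loss.

## 1 Introduction

In sequential sensing and accessing, a secondary user examines channels one after another and transmits on the first idle one. Li et al. [1] modeled the choice of order as a *sequencing multi-armed bandit* (SMAB). They noticed that one slot carries information about many unplayed orders, and called the use of this information *virtual sampling*.

We ask what virtual sampling can achieve at best. Suppose that a radio has run its default order for a year, or has followed a schedule designed for some other purpose. How good an order can be extracted from its log? Regret analysis does not answer this, because there the learner chooses its own data.

The first difficulty is that a channel late in the order may never be sensed, although it may be the best one. Existing offline guarantees, such as [6], assume that the data cover the optimal action. The corresponding coefficient is unbounded here. The way around this is that a channel can stay hidden only behind good channels, and those channels certify a good order.

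The second difficulty is where to put the hidden channels. The usual pessimistic rule puts them last, which can be very costly when there are few of them.

Our contributions are the following.

Firstly, we show that the virtual sampling rule of [1] can have linear regret, contrary to the zero-regret claim made there. We also show that the log of one order cannot evaluate any other order.

Secondly, we give a formula for the minimax loss of a schedule and an algorithm that attains it (Theorems 1 and 2). The formula depends only on how often each channel is listed at each position.

Thirdly, we derive the sharp loss of the least informative log and of the best log with $r$ distinct orders. We also show that pessimistic ordering can be worse than our algorithm by a factor $\Omega(N/\log N)$.

Section 2 sets up the problem and the formula. Section 3 contains the algorithm and both bounds, and Section 4 derives their consequences. Section 5 discusses earlier work, and Section 6 concludes.

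## 2 System Model and Problem Formulation

We use the model of [1]. There are $N\ge2$ channels. Channel $i$ is busy with unknown probability $q_i=1-\theta_i\in[0,1]$, independently across channels and slots. One sensing step takes a fraction $\alpha\le1/2$ of a slot, so a slot allows $K=\min(N,\lfloor1/\alpha\rfloor)\ge2$ steps. Finding the first idle channel at step $k\le K$ earns $1-k\alpha$.

We write an order $\Phi$ as a permutation of all channels and call its first $K$ channels *listed*. Let $Q_k(\Phi)$ be the product of its first $k$ busy probabilities. Summation by parts gives the expected reward

$$\mu_\Phi=1-\alpha-\alpha\sum_{k<K}Q_k(\Phi)-(1-K\alpha)Q_K(\Phi).$$

Sorting by increasing $q_i$ minimizes every $Q_k$. Stars denote the values of this optimal order. We measure the *loss* in sensing steps, $\Delta(\Phi)=(\mu^*-\mu_\Phi)/\alpha$, and write $C_q(\Phi)=\sum_{k=1}^NQ_k(\Phi)$. If $K=N$ then $Q_K=Q_K^*$, and otherwise $0\le1-K\alpha<\alpha$. Hence

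$$\sum_{k<K}\big(Q_k(\Phi)-Q_k^*\big)\le\Delta(\Phi)\le C_q(\Phi)-C_q^*\le N.\tag{1}$$

A *schedule* is a sequence $\mathcal D=(\Phi_1,\dots,\Phi_L)$, and its *log* records everything sensed while playing it. A rule maps the log to an order $\hat\Phi$, possibly at random. Our object is the minimax loss

$$\mathcal R(\mathcal D)=\inf_{\text{rules}}\ \sup_{q\in[0,1]^N}E[\Delta(\hat\Phi)].$$

We now state the formula. Let $k_j(i)$ be the position of channel $i$ in $\Phi_j$. For a threshold $t>0$, define

$$F_i(x)=\sum_{j:\,k_j(i)\le K}x^{k_j(i)},\qquad \gamma_i(t)=\max_{0<x\le1}\ x\min\Big\{1,\sqrt{t/F_i(x)}\Big\},\tag{2}$$

with $t/0=\infty$. If every channel has busy probability $x$, then channel $i$ is seen busy $F_i(x)$ times on average. Thus $\gamma_i$ measures the coarsest resolution at which the schedule sees channel $i$.

Sort these numbers as $\gamma_{[1]}\ge\dots\ge\gamma_{[N]}$, and put $c_{[h]}=\gamma_{[h]}/(1-\gamma_{[h]})$. Define

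$$V(h,c)=\min\Big\{c,\frac{2hc}{2c+h+1}\Big\},\qquad W(t)=\max_{1\le h\le N}V\big(h,c_{[h]}(t)\big),\tag{3}$$

with $V(h,\infty)=h$. We will use three elementary facts:

- $V$ is nondecreasing in both arguments, and $V(h,c)/c$ is nonincreasing in $c$.
- $V(h,c)=c$ when $h\ge2c+1$.
- $V(1,c_{[1]})=\gamma_{[1]}$, so $W\ge\gamma_{[1]}$.

Fix an accuracy $0<\eta\le1/3$ and set

$$\ell=\log\frac{3N^2L^2}{\eta},\qquad M=\frac{1000N^6\ell}{\eta^3},\qquad m=\frac{\eta^5}{10^5N}.$$

Our main result is that every schedule listing each channel at least once satisfies

$$(1-3\eta)\,W(m)\le\mathcal R(\mathcal D)\le(1+3\eta)\,W(M).\tag{4}$$

Dividing $t$ by an integer $s$ has the same effect on $W$ as repeating the schedule $s$ times.

**TABLE 1. Summary of Notations**

| Notation | Description |
|---|---|
| $n_i,\ b_i$ | times channel $i$ was sensed, and was found busy |
| $\bar q_i$ | upper confidence bound on $q_i$ |
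| $F_i,\ \gamma_i$ | position polynomial and resolution of channel $i$ |
| $U,\ h$ | set of hidden channels, and its size |
| $\Delta,\ \mathcal R$ | loss of an order, and minimax loss of a schedule |

## 3 Almost Optimal Virtual Sampling

### 3.1 Intuitive Solutions Based on Order Rewards

#### 3.1.1 The UCB1-VS Rule

UCB1-VS [1] keeps an average reward for each order. In slot $j$ it plays the order maximizing this average plus $\sqrt{2\log j/(\text{sample count})}$. For $N=K=2$, the unplayed order also receives samples:

- $0$ when both channels are busy;
- $1-\alpha$ when the played order succeeds at its second step;
- nothing otherwise.

Each virtual sample is the reward that the unplayed order would have earned. However, whether it is recorded depends on the outcome, which biases the average.

*Proposition 1:* For $N=2$, $\alpha=0.2$ and $\theta=(0.6,0.5)$, UCB1-VS has expected regret $\Omega(L)$.

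*Proof:* Here $\mu_{12}=0.60$ and $\mu_{21}=0.58$. Consider the event that only channel 2 is idle in the first $n$ slots and both channels are busy in the next $n$. Order $21$ then has $2n$ samples with average $0.4$. Order $12$ has at least $n$ samples, with average at most $0.3$.

While $21$ is played, order $12$ receives samples at rate $1/2$, with mean $0.8\cdot0.6=0.48$. Suppose $21$ is played for $s$ further slots. By the strong law of large numbers, the averages satisfy

$$\hat\mu_{21}=0.4+\frac{0.18s}{2n+s}+o(1),\qquad \hat\mu_{12}\le0.3+\frac{0.18s}{2n+s}+o(1),$$

and both bonuses are $o(1)$. These estimates hold uniformly in $s\ge0$ with probability tending to one as $n\to\infty$. Fix a large $n$. By induction on $s$, the algorithm plays $21$ forever after slot $2n$ with positive probability. □

#### 3.1.2 Evaluating Unplayed Orders

A better estimator of order rewards would not solve the problem.

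*Proposition 2:* Let $K=N$ and let the schedule repeat one order $\Psi$. For every $\Phi\ne\Psi$, there are two instances with identical logs whose values of $\mu_\Phi$ differ by at least $\alpha$.

*Proof:* Let $k$ be the first position where the orders differ, with channels $\psi_k$ and $\phi_k$. Make the common prefix always busy and $\psi_k$ always idle. Then $\phi_k$ is never sensed. If $q_{\phi_k}=0$ then $\mu_\Phi=1-k\alpha$, and if $q_{\phi_k}=1$ then $\mu_\Phi\le1-(k+1)\alpha$. □

### 3.2 A Hedged Algorithm for Virtual Sampling

#### 3.2.1 Algorithm Description

Our rule, *hedged confidence ordering* (HCO), starts from the pessimistic order. With a suitable probability, it then moves all hidden channels to the front.

> **Hedged Confidence Ordering**
>
> 1. Set $\bar q_i=\min\{1,(\sqrt{b_i}+\sqrt\ell)^2/n_i\}$, with $\bar q_i=1$ if $n_i=0$.
> 2. Let $\bar\Phi$ sort the channels by increasing $\bar q_i$. Set $\bar C=C_{\bar q}(\bar\Phi)$ and $x=\bar C/(1+\eta+\bar C)$.
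> 3. Set $B=100N^4\ell\,\eta^{-2}\max\{1,x/\gamma_{[1]}(M)\}^2$, $U=\{i:b_i<B\}$ and $h=|U|$.
> 4. Set $\lambda=2\bar C/(2\bar C+h+1)$ if $h<2\bar C+1$, and $\lambda=0$ otherwise.
> 5. With probability $\lambda$, output the order $\Phi'$ obtained from $\bar\Phi$ by moving $U$ to the front in uniformly random order. Otherwise output $\bar\Phi$.

Fig. 1. HCO algorithm description

The next lemma explains the function $V$.

*Lemma 1:* Suppose that $q_i\le\bar q_i$ for all $i$, and that $\bar q_i\le e^{\zeta/N}q_i$ for all $i\notin U$, where $\zeta\ge0$. Then, averaging over step 5,

$$E[\Delta(\hat\Phi)]\le V(h,\bar C)+\zeta\bar C.$$

*Proof:* For $z\in[0,1]^U$, let $q(z)$ equal $z$ on $U$ and $\bar q$ elsewhere. Define

$$f(z)=\lambda E[C_{q(z)}(\Phi')]+(1-\lambda)\bar C-C^*_{q(z)}.$$

At the true values $z=q_U$ we have $q\le q(z)\le\bar q$, and

$$C_q^*\ge e^{-\zeta}C^*_{q(z)}\ge C^*_{q(z)}-\zeta\bar C.$$

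So (1) gives $E[\Delta(\hat\Phi)]\le f(q_U)+\zeta\bar C$.

The cost of an order is affine in each coordinate of $z$, and $C^*$ is a minimum of such costs. Therefore $f$ is convex in each coordinate, and its maximum is attained at a vertex of the cube.

At the all-ones vertex, an optimal order puts $U$ last, and moving $U$ to the front adds at most $h$. Also $C^*_{q(z)}\ge\bar C$. Hence $f\le\lambda h$.

At any other vertex, $U$ contains an always idle channel. On average it has $(h-1)/2$ predecessors in $\Phi'$. Hence $f\le\lambda(h-1)/2+(1-\lambda)\bar C$.

If $\lambda>0$, both bounds equal $V(h,\bar C)$. If $\lambda=0$, they are $0$ and $\bar C=V(h,\bar C)$. □

**Remark:** HCO stores $2N$ observation counts and $NK$ position counts. Computing $\gamma_i$ is a concave maximization in $\log x$ after taking logarithms, because $\log F_i(e^v)$ is convex in $v$.

#### 3.2.2 Analysis of Loss

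*Theorem 1:* For every $q$ and every schedule, HCO satisfies

$$E[\Delta(\hat\Phi)]\le(1+3\eta)W(M).$$

If the logged orders are chosen adaptively from past observations, the same bound holds with $E[W(M)]$ in place of $W(M)$.

We first record the concentration bounds we need. The square-root form goes back to Okamoto [10]. Let

$$e_i=\sum_{j:\,k_j(i)\le K}Q_{k_j(i)-1}(\Phi_j)$$

be the sum over slots of the probabilities of reaching channel $i$.

*Lemma 2:* With probability at least $1-3NLe^{-\ell}$, every channel satisfies

$$|\sqrt{b_i}-\sqrt{n_iq_i}|\le\sqrt\ell,\qquad e_i\le2n_i+2\ell.$$

*Proof:* Successive observations of a channel are i.i.d., even under adaptive logging. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. By the Chernoff bound, the first inequality therefore fails with probability at most $2e^{-\ell}$ at each of the $L$ possible positive sample sizes.

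A Bernoulli variable $X$ of mean $p$ satisfies $E[e^{-X}]\le e^{-p/2}$. Iterating over slots gives $E[e^{e_i/2-n_i}]\le1$. By Markov's inequality, the second inequality fails with probability at most $e^{-\ell}$. A union bound finishes the proof. □

*Proof of Theorem 1:* We work on the event of Lemma 2, with all resolutions taken at threshold $M$.

*Step 1: accuracy of the bounds.* We have $q\le\bar q$. Put $\xi=\sqrt{\ell/B}$ and $\zeta=5N\xi\le1/2$. For $i\notin U$,

$$\bar q_i\le\Big(\frac{1+\xi}{1-\xi}\Big)^2q_i\le e^{5\xi}q_i=e^{\zeta/N}q_i.\tag{5}$$

Thus Lemma 1 applies. For $i\in U$,

$$e_i\bar q_i\le2n_i\bar q_i+2\ell\le4b_i+6\ell\le5B.\tag{6}$$

*Step 2: no set of channels blocks too well.* We claim that every nonempty set $S$ satisfies

$$\prod_{i\in S}\bar q_i>\frac\eta N\,x^{|S|}.\tag{7}$$

Otherwise, place $S$ first, sorted by increasing $\bar q_i$. For $k\le|S|$, the geometric mean of the first $k$ values is at most that of $S$. So the $k$th prefix product is at most $x^k$. Each later prefix product is at most $\eta x/N$. Since $\bar\Phi$ minimizes $C_{\bar q}$, we get

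$$\bar C<\frac{x}{1-x}+\eta x\le\frac{(1+\eta)x}{1-x}=\bar C,$$

a contradiction.

*Step 3: hidden channels have coarse resolution.* Fix $i\in U$. In a slot $j$ that lists $i$, let $u$ be the first member of $U$ in $\Phi_j$, at position $k\le k_j(i)$. All predecessors of $u$ satisfy (5). Applying (7) to the first $k$ channels and using $e^\zeta\le2$ gives

$$\frac\eta N\,x^{k_j(i)}\le\frac\eta N\,x^k<2\,Q_{k-1}(\Phi_j)\,\bar q_u.$$

Summed over these slots, the right side is at most $2\sum_{u\in U}e_u\bar q_u\le10NB$, by (6). Hence

$$F_i(x)<\frac{10N^2B}\eta=M\max\{1,x/\gamma_{[1]}\}^2.\tag{8}$$

If $\gamma_i<x$, then (2) would give $F_i(x)\ge M(x/\gamma_i)^2$, contradicting (8). So $\gamma_i\ge x$ for every $i\in U$.

*Step 4: combining the bounds.* If $h\ge1$, Step 3 gives $\gamma_{[h]}\ge x$, that is, $\bar C\le(1+\eta)c_{[h]}$. Therefore $V(h,\bar C)\le(1+\eta)W(M)$. This also holds for $h=0$, since $V(0,\bar C)=0$.

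Next, $\bar C=x(1+\eta+\bar C)\le2Nx$, and the choice of $B$ gives $\zeta\le\eta\gamma_{[1]}/(2Nx)$. Thus $\zeta\bar C\le\eta W(M)$. By Lemma 1, the loss on our event is at most $(1+2\eta)W(M)$.

The complementary event contributes at most $N\cdot3NLe^{-\ell}=\eta/L$. Taking $x=1$ in (2) shows that $W(M)\ge1/L$ always holds, which completes the proof. □

### 3.3 A Matching Lower Bound

*Theorem 2:* If the schedule lists every channel at least once, then $\mathcal R(\mathcal D)\ge(1-3\eta)W(m)$.

*Proof:* Fix $h$, and write $\gamma=\gamma_{[h]}(m)$ and $c=\gamma/(1-\gamma)$. We show that every rule loses at least $(1-3\eta)V(h,c)$ on some instance.

Let $U$ consist of $h$ channels with $\gamma_i(m)\ge\gamma$. By (2), each $i\in U$ has a point $x_i\ge\gamma$ with

$$F_i(x_i)\le m(x_i/\gamma)^2.\tag{9}$$

Since $F_i(x_i)\ge x_i^K$ and $K\ge2$, it follows that $\gamma^K\le m$.

*Case 1: $\gamma\le\eta/4$.* Take any $i\in U$ and put $x=\min(x_i,1/2)$. Give all other channels busy probability $x$. Consider the two instances

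$$q_i=x-\gamma\qquad\text{and}\qquad q_i=x+\gamma/\eta\le3/4.$$

By (9), channel $i$ is sensed $F_i(x)/x\le4mx/\gamma^2$ times on average. The bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ shows that each observation contributes divergence at most $16\gamma^2/(\eta^2x)$. So the two logs have divergence at most $64m/\eta^2$. By Pinsker's inequality, their total variation distance is at most $\eta$.

Let $p$ be the probability that the rule puts $i$ first in the second instance. We use the term $k=1$ of (1). If $p\ge\eta$, the expected loss in the second instance is at least $\gamma$. Otherwise, the expected loss in the first instance is at least $(1-2\eta)\gamma$. Both are at least $(1-3\eta)c\ge(1-3\eta)V(h,c)$.

*Case 2: $\gamma>\eta/4$.* Discarding members of $U$ if necessary, assume $h\le\lceil2c+1\rceil$. This leaves $V(h,c)$ unchanged. Give every channel outside $U$ busy probability $\gamma$, and consider $h+1$ instances:

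- In $H_0$, every channel of $U$ is always busy.
- In $H_i$, for $i\in U$, channel $i$ is always idle and the rest of $U$ is always busy.

Couple the states outside $U$. The logs then coincide unless some member of $U$ is sensed. Since $F_i(x)/x$ is nondecreasing, (9) bounds the probability of this by

$$\sum_{i\in U}\frac{F_i(\gamma)}\gamma\le\frac{Nm}{\gamma^2}\le\eta.\tag{10}$$

Now fix any output order. Append infinitely many fictitious channels with busy probability $\gamma$, and let $\tilde C=\sum_{k\ge1}Q_k$. In every instance $Q_k\le\gamma^{k-h}$, so the terms with $k>K-h$ sum to at most $\tau=c\,\gamma^{K-2h}$.

We have $\gamma^{-c}=(1+1/c)^c\le e$ and $h\le2c+2$. Also $\gamma^K\le1/2$ implies $c\le2N\gamma$. Therefore

$$\tau\le2N\gamma\cdot m\,e^4(4/\eta)^4\le\eta\gamma\le\eta V(h,c).$$

For $k\le K-h$, the optimum $Q_k^*$ is $\gamma^k$ in $H_0$ and $0$ in $H_i$. By (1), the loss is at least $\tilde C-c-\tau$ in $H_0$, and at least $\tilde C-\tau$ in $H_i$.

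Suppose the $r$th member of $U$ in the output has $t_r$ predecessors outside $U$. Put $y_r=\gamma^{t_r}$, and let $y$ be the average of $y_1\ge\dots\ge y_h$. In $H_0$, we have $\tilde C-c=hy$. If the $r$th member is the idle one, then $\tilde C=c(1-y_r)+\sum_{s<r}y_s$. By Chebyshev's sum inequality, the average of this over $r$ satisfies

$$c(1-y)+\frac1h\sum_s(h-s)y_s\ \ge\ c(1-y)+\frac{h-1}2\,y.$$

If $h\ge2c+1$, this is at least $c=V(h,c)$, and we use the uniform prior on the $H_i$.

Otherwise, give $H_0$ weight $(2c-h+1)/(2c+h+1)$ and spread the remaining weight uniformly over the $H_i$. The coefficient of $y$ cancels, leaving $2hc/(2c+h+1)=V(h,c)$.

Under the chosen prior, every order thus has average loss at least $(1-\eta)V(h,c)$. By (10), every rule has average loss at least $(1-\eta)^2V(h,c)$. □

## 4 Performance Analysis

All comparisons in this section are analytical. We use two consequences of (2), valid for $d\ge2$ and $t\le n$:

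$$F_i(x)\ge nx^d\ \ \forall x\ \Rightarrow\ \gamma_i(t)\le(t/n)^{1/d},\qquad F_i(x)\le nx^d\ \ \forall x\ \Rightarrow\ \gamma_i(t)\ge(t/n)^{1/d}.\tag{11}$$

The first follows from $\min(1,\sqrt a)\le a^{1/d}$. The second follows by taking $x=(t/n)^{1/d}$.

### 4.1 Tightness of the Formula

*Corollary 1:* Consider a sequence of schedules that list every channel, in which each order that is used at all is used at least $n$ times. Suppose $n\to\infty$, $\log N+\log\log L=o(\log n)$, and $W(1)$ is bounded away from zero. Then

$$\mathcal R(\mathcal D)=(1+o(1))\,W(1).$$

*Proof:* Let $\eta\to0$ slowly enough that $\beta=\log(M/m)/\log(n/M)\to0$. The nonzero coefficients of $F_i/n$ are at least one, so

$$F_i(x^{1+\beta})/n\le\big(F_i(x)/n\big)^{1+\beta}.$$

Also $m/n=(M/n)^{1+\beta}$. Substituting into (2) gives $\gamma_i(m)\ge\gamma_i(M)^{1+\beta}$.

Let $h$ attain $W(M)$, and put $\gamma=\gamma_{[h]}(M)$. Since $1-\gamma^{1+\beta}\le(1+\beta)(1-\gamma)$, we get

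$$W(m)\ge\frac{\gamma^\beta}{1+\beta}\,W(M).$$

Here $\gamma$ is bounded away from zero, because $\gamma/(1-\gamma)\ge W(1)$. The claim follows from (4) and $W(m)\le W(1)\le W(M)$. □

### 4.2 Impact of the Number of Channels and Orders

*Corollary 2:* Let $K=N$.

(a) For every adaptive logging policy and every $L>M$, HCO has expected loss at most

$$\frac{1+3\eta}{(L/M)^{1/N}-1}.$$

(b) Fix $r\ge1$ and put $d=\lceil N/r\rceil$. Let $N\to\infty$ with $\log N=o(\log L)$ and $\log\log L=o(N)$. The least value of $\mathcal R(\mathcal D)$ over schedules with at most $r$ distinct orders is

$$\frac{1+o(1)}{L^{1/d}-1}.$$

*Proof:* Part (a) follows from $F_i(x)\ge Lx^N$, (11) and Theorem 1.

For (b), take $\eta=1/N$. Then $\log M$ and $\log(1/m)$ are $o(\min(d,\log L))$. Write $v=(\log L)/d$ and $\psi(v)=1/(e^v-1)$. Since $|(\log\psi)'(v)|\le1+1/v$, changing $v$ by $o(\min(1,v))$ changes $\psi(v)$ by a factor $1+o(1)$.

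For the upper bound, split the channels into $r$ groups of size at most $d$. Put each group in front for at least $\lfloor L/r\rfloor$ slots. Then $F_i(x)\ge\lfloor L/r\rfloor x^d$, and (11) gives $W(M)\le(1+o(1))\psi(v)$.

For the lower bound, take any $r$ orders and any $1\le h<d$. At least $N-r(d-h)\ge h$ channels never occupy the first $d-h$ positions. By (11),

$$c_{[h]}(m)\ge\psi(v_h),\qquad v_h=\frac{\log(L/m)}{d-h+1}\ge v.$$

If $v\ge\sqrt d$, take $h=1$. Then $W(m)\ge e^{-v_1}=(1-o(1))\psi(v)$.

Otherwise take $h=\lceil2\psi(v)+1\rceil\le2/v+2=o(d)$. Then $W(m)\ge\psi(v_h)$, and

$$v_h-v\le\frac{2+v+\log(1/m)}{d-h+1}=o(\min(1,v)).$$

In both cases $W(m)\ge(1-o(1))\psi(v)$, and (4) completes the proof. □

With $r=1$ and $\eta=1/N$, the two parts agree asymptotically. Repeating one order is therefore the least informative way to log. Even so, when $\log N\ll\log L\ll N$, it loses only $(1+o(1))N/\log L$ steps, which is a vanishing fraction of a slot.

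For fixed $N$, the formula gives the rate of convergence. Repeat $n$ times a fixed schedule that lists every channel, and let $d=\max\{2,\max_i\min_jk_j(i)\}$. Then (4) and (11) give

$$\Omega(n^{-1/d})\le\mathcal R\le O\big((\log n/n)^{1/d}\big).$$

For the lower bound at $d=2$, take $x=1$ in (2). So the square-root rate holds, up to the logarithm, exactly when every channel is sometimes first or second.

### 4.3 Performance Comparison on Policies

Pessimistic ordering sorts the channels by an upper confidence bound on $q_i$. With ties broken toward sensed channels, it puts a never-sensed channel last.

*Proposition 3:* For all large $N=K$, there is a schedule on which HCO with $\eta=1/3$ has worst-case expected loss at most $2$. On the same schedule, every rule that puts never-sensed channels last has worst-case expected loss $\Omega(N/\log N)$.

*Proof:* Keep channel $N$ last, and put each other channel first for $N^7$ slots. For large $N$, (11) gives $\gamma_i(M)\le1/2$ for all $i<N$. Hence $W(M)\le1$, and Theorem 1 gives the first claim.

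Now let $q_N=0$, and give the other channels busy probability $y=(2L)^{-1/(N-1)}$. With probability at least $1/2$, channel $N$ is the only channel never sensed. Putting it last loses $\sum_{k<N}y^k=\Omega(N/\log N)$. □

## 5 Related Work

Jiang et al. [2] studied optimal sensing orders with known statistics. The SMAB model, virtual sampling, and the use of channel-wise confidence bounds in the reward of an order come from Li et al. [1]. The same feedback is now widely studied under the name cascading bandits [3], [4]. Recent work treats the ordering of all items [12] and sequential testing [13]. In these papers the learner chooses which orders to play.

The closest work is on offline learning. Cief et al. [5] optimize lists pessimistically under click models, including the cascade model. Liu et al. [6] analyze pessimism for combinatorial bandits with probabilistically triggered arms. Their bounds involve a coverage coefficient that compares the optimal action with the data. For a log that repeats one order, this coefficient is unbounded over instances, whereas Corollary 2 holds for all of them. Han et al. [7] show that, in assortment optimization, coverage of the optimal items is necessary as well as sufficient. Kiyohara et al. [11] study off-policy evaluation of rankings. Proposition 2 and Corollary 2 separate evaluation from optimization in our model.

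Sarıtaç and Tekin [8] showed that learning needs no deliberate exploration when every arm is triggered with probability at least some $p^*>0$. Their bounds diverge as $p^*\to0$, which is the regime that determines our minimax loss.

Randomizing to minimize regret when some outcomes are unobserved is an idea of Manski [9], and step 5 of HCO applies it to orders. Case 1 of Theorem 2 is the standard two-point method. To our knowledge, the formula (2)–(3), the argument that hidden channels certify a cheap order, and the resulting sharp constants are new.

## 6 Conclusion

We determined what a sensing log reveals about the best order. The minimax loss is set by how many channels the schedule can hide and by how good the other channels must be to hide them. A pessimistic order with one randomized correction attains it. When all channels fit in a slot, the loss vanishes for every log as its length grows, although the rewards of individual unplayed orders may remain unknown.

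The two thresholds in (4) differ by a factor $\mathrm{poly}(N/\eta)\log L$, which we have not optimized. The bounds are therefore uninformative for short logs, and they leave a logarithmic gap for fixed $N$. The proofs also rely on independence across channels.
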